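\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Which Storage Ratios Attain the MDS Benchmark in\\ Single-Round Private Information Retrieval?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-round private retrieval of one of $M$ messages from $N$ non-colluding databases, each with room for a fraction $\mu$ of the library. The hybrid scheme of Banawan, Arasli and Ulukus has normalized download cost $1+\frac1s+\cdots+\frac1{s^{M-1}}$, where $s=N\mu$, at finitely many values of $s$. They asked whether the rest of this curve can be reached. We prove that, for $s>1$, the curve can be reached for every $M$ if and only if $s$ times the identity is a sum of $N$ orthogonal projections on a Hilbert space. This set of values contains an interval when $N\ge5$ and has infinitely many gaps when $N\ge4$. The main result is the converse, which allows nonlinear storage, nonlinear answers and coding across messages. On the set, the optimal cost tends to $s/(s-1)$ as $M\to\infty$. At each point of each gap, it exceeds $s/(s-1)$ by a positive margin for all large $M$. The margin is not explicit in general. We compute it on two ranges of $\mu$, which gives the entire large-$M$ tradeoff for three databases.
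\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor}, a user downloads one of $M$ messages from $N$ databases, and no single database may learn which one. When every database holds the whole library, Sun and Jafar \cite{SJ} showed that the least normalized download cost is $1+\frac1N+\cdots+\frac1{N^{M-1}}$.

Full replication is expensive, and two ways of storing less are well understood. Let each database hold a fraction $\mu$ of the library, and put $s=N\mu$. Banawan and Ulukus \cite{BU} treat $(N,K)$ MDS codes, for which $s=N/K$. Attia, Kumar and Tandon \cite{AKT} treat uncoded storage, whose corner points have integer $s$. In both cases the cost is
\begin{align}\label{curve}
B_M(s)=1+\frac1s+\cdots+\frac1{s^{M-1}}.
\end{align}
Certain non-MDS linear codes have the same cost \cite{Kumar}.

Our starting point is the hybrid scheme of Banawan, Arasli and Ulukus \cite{BAU}. It attains \eqref{curve} at $s=t/K$ for $1\le K\le t\le N$, and \cite{BAU} leaves open whether general schemes attain it elsewhere. The closest later works are \cite{Tian} and \cite{GZT}, which place no restriction on the storage. A bound of Tian \cite{Tian} forces the cost to grow linearly in $M$ when $\mu<\frac1{N-1}$. Guo, Zhou and Tian \cite{GZT} give further codes, further lower bounds, and a regime-wise approximation within a factor of two. For some finite $M$, coding across messages goes below \eqref{curve} \cite{ST,GZT,Xu}. Nonlinear codes can also beat all linear ones, even in a single round \cite{TSC}. Hence the question of \cite{BAU} cannot be settled by studying linear codes alone.

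In this paper we allow arbitrary storage functions and arbitrary single-round retrieval schemes. We find exactly those $s>1$ at which \eqref{curve} is achievable for every $M$. They are the points of the set $\Sigma_N$ of Kruglyak, Rabanovich and Samoilenko \cite{KRS1}, which consists of the numbers $s$ such that $sI$ is a sum of $N$ orthogonal projections.

For achievability, we turn such projections into an array code and run the retrieval pattern of \cite{BU} on it. Most of our work goes into showing that no code reaches the curve in a gap of $\Sigma_N$ when $M$ is large. From any sequence of schemes with cost tending to $s/(s-1)$, we construct a lattice of random variables on which entropy behaves like the dimension of subspaces. The reflections that produce the gaps of $\Sigma_N$ can then be carried out inside this lattice.

\section{System Model}
The library $W=(W_1,\dots,W_M)$ consists of independent messages, each uniform on $\Fq^L$. Entropies are in $q$-ary units. Database $n\in[N]$ stores $Z_n=f_n(W)$, where $f_n$ is any function.

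To retrieve $W_m$, the user draws finitely valued queries $Q^{[m]}=(Q_1^{[m]},\dots,Q_N^{[m]})$ independently of $W$. Database $n$ returns $A_n^{[m]}$, which is any function of $(Q_n^{[m]},Z_n)$. We call this an \emph{execution} with \emph{label} $m$. Privacy requires that, for each $n$, the law of $Q_n^{[m]}$ does not depend on $m$.

A cost $D$ is achievable at $\mu$ if, over some finite field, there are private schemes with $L\to\infty$ such that, for all $n$ and $m$,
\begin{align}
H(Z_n)\le \mu ML+o(L),\qquad H(W_m|Q^{[m]},A^{[m]})=o(L),\qquad \sum_n H(A_n^{[m]})\le DL+o(L).
\end{align}
The infimum of the achievable costs is $D_M^*(\mu)$. This is the model of \cite{BAU}, without its restriction to non-mixing MDS storage.

We now describe $\Sigma_N$ \cite{KRS1}. We have $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $N\ge4$, let
\begin{align}
\sigma_0=0,\quad \sigma_1=1,\quad \sigma_{j+2}=\frac{N-\sigma_j}{N-1-\sigma_j},\qquad s_\pm=\frac{N\pm\sqrt{N^2-4N}}2 .
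\end{align}
The numbers $\sigma_j$ increase to $s_-$, and
\begin{align}\label{sigma}
\Sigma_N=\{\sigma_j:j\ge0\}\cup[s_-,s_+]\cup\{N-\sigma_j:j\ge0\}.
\end{align}
A \emph{gap} is a component of $[0,N]\setminus\Sigma_N$. Every $s$ in a gap is a non-integer and satisfies $s^2>N(s-1)$.

\section{Motivating Example}
Take $N=6$, as in \cite{BAU}. The hybrid scheme meets \eqref{curve} at the twelve values
\[
s\in\left\{1,\tfrac65,\tfrac54,\tfrac43,\tfrac32,\tfrac53,2,\tfrac52,3,4,5,6\right\}
\]
and uses memory sharing between them. In comparison,
\[
\Sigma_6=\left\{0,1,\tfrac65,\tfrac54,\tfrac{24}{19},\dots\right\}\cup\left[3-\sqrt3,\,3+\sqrt3\right]\cup\left\{\dots,\tfrac{90}{19},\tfrac{19}4,\tfrac{24}5,5,6\right\}.
\]
Thus memory sharing is wasteful throughout the middle of the range. At $s=\frac72$ and $M=2$, it costs $\frac{31}{24}$, while $B_2(\frac72)=\frac97$ is achievable.

Near the two ends, the curve is met only at isolated points. It is achievable for every $M$ at $s=4.8$ and at $s=5$. At $s=4.9$, no scheme reaches it once $M$ is large, and none approaches it as $M\to\infty$.

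\section{Main Results}
\begin{theorem}\label{thm1}
Let $N\ge2$, $\frac1N<\mu\le1$ and $s=N\mu$. For single-round PIR with arbitrary storage functions, the following hold.

(a) If $s\in\Sigma_N$, then
\begin{align}
D_M^*(\mu)\le B_M(s)\ \text{ for every } M,\qquad\text{and}\qquad \lim_{M\to\infty}D_M^*(\mu)=\frac s{s-1}.
\end{align}

(b) If $s\notin\Sigma_N$, then
\begin{align}
\liminf_{M\to\infty}D_M^*(\mu)>\frac s{s-1}.
\end{align}

In particular, $B_M(s)$ is achievable for every $M$ if and only if $s\in\Sigma_N$.
\end{theorem}

In two of the gaps we obtain the limit itself.

\begin{theorem}\label{thm2}
In the same model, for $N\ge3$,
\begin{align}
\lim_{M\to\infty}D_M^*(\mu)=
\begin{cases}
N(N-1)\bigl(1-(N-2)\mu\bigr), & \frac1{N-1}\le\mu\le\frac{N-1}{N(N-2)},\\[1mm]
\frac N{N-1}\left(1+\frac{1-\mu}{N-2}\right), & \frac{N-1}N\le\mu\le1.
\end{cases}
\end{align}
\end{theorem}

Section~\ref{sec:scheme} gives the scheme for Theorem~\ref{thm1}(a). Section~\ref{sec:probe} proves the matching lower bound and Theorem~\ref{thm2}. Section~\ref{sec:gaps} proves Theorem~\ref{thm1}(b).

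\begin{remark}
Theorem~\ref{thm1}(a) and memory sharing contain the theorem of \cite{BAU}. Indeed, the rows of $K$ columns of a $t\times t$ Fourier matrix define $t$ rank-one projections with sum $\frac tKI$, so $t/K\in\Sigma_N$. For $N\ge4$, there are infinitely many additional points.
\end{remark}

\begin{remark}
On both ranges of Theorem~\ref{thm2}, the hybrid scheme is asymptotically optimal among all single-round schemes. For $N=3$, these ranges cover $[\frac12,1]$, and the limit is $\max\{6-6\mu,\,3-\frac32\mu\}$. For $\mu<\frac12$ it is infinite \cite{Tian}.
\end{remark}

\begin{remark}
Our lower bounds are asymptotic in $M$, and we do not claim that $B_M(s)$ is optimal at finite $M$. The proof of Theorem~\ref{thm1}(b) uses compactness and gives no numerical margin. In the gaps between the two ranges of Theorem~\ref{thm2}, we do not determine whether memory sharing between the endpoints is optimal.
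\end{remark}

\section{Proposed Storage Scheme}\label{sec:scheme}
Every irrational point of $\Sigma_N$ is a limit from below of rational points of $\Sigma_N$. Since $D_M^*$ is nonincreasing and $B_M$ is continuous, we may take $s$ rational. We use two published facts.
\begin{itemize}
\item For rational $s\in\Sigma_N$, there are orthogonal projections $\Pi_1,\dots,\Pi_N$ on some $\mathbb C^K$ with $\sum_n\Pi_n=sI$ \cite{KRS1,KRS2}.
\item Let $\mathcal B$ be a linear space of complex square matrices with $\dim\sum_{B\in\mathcal B}B\,\mathcal U\ge\dim\mathcal U$ for every subspace $\mathcal U$. Then $\mathcal B\otimes\mathbb C^{c\times c}$ contains an invertible matrix for some $c$; see \cite[Sec.~1.2--1.3]{IQS}.
\end{itemize}

\begin{lemma}\label{lem:code}
For every large prime $q$, there are matrices $G_n\in\Fq^{r_n\times K}$ with $\sum_nr_n=sK$, and matrices $E_n\in\Fq^{sb\times b}$ of rank $b$, such that $Y\mapsto(G_nYE_n)_{n\in[N]}$ is injective on $\Fq^{K\times sb}$. Here $b$ and $sb$ are positive integers.
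\end{lemma}
\begin{IEEEproof}
Write $s=p/p'$ and $r_n=\operatorname{rank}\Pi_n$. Taking traces gives $\sum_nr_n=sK$. Let $\mathcal B$ consist of the maps $Y\mapsto(\Pi_nYE_n)_n$, with $E_n\in\mathbb C^{p\times p'}$, from $\mathbb C^{K\times p}$ to $\bigoplus_n(\operatorname{im}\Pi_n)^{p'}$. Both spaces have dimension $Kp$.

Given a subspace $\mathcal U$, let $U_0$ be the span of all columns of its members, and let $\Pi$ project orthogonally onto $U_0$. The images of $\mathcal U$ span $\bigoplus_n(\Pi_nU_0)^{p'}$, whose dimension is at least
\[
p'\sum_n\operatorname{tr}(\Pi_n\Pi)=p\dim U_0\ge\dim\mathcal U .
\]
The second fact therefore proves the lemma over $\mathbb C$, with $b=cp'$. The conclusion follows from the nonvanishing of an integer polynomial in the entries of the $G_n$ and $E_n$. This polynomial is nonzero at some integer point, and hence modulo every large prime.
\end{IEEEproof}

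By taking block-diagonal copies of $E_n$, we may replace $b$ by any multiple of $b$.

\subsection{Storage Phase}
Put $b_j=b_1(s-1)^{j-1}$ for $j\in[M]$, and $\ell=b_1s^M$. Choose $b_1$ so that $\ell/s$ and all $b_j$ are multiples of $b$. Each message is a $K\times\ell$ matrix, and database $n$ stores $G_nW_m$ for all $m$. The total storage is $sML$. Applying the $N$ cyclic shifts of the scheme to $N$ equal parts of longer messages, as in \cite{GZT}, gives each database exactly $\mu ML$ symbols.

\subsection{Retrieval Phase}
Let $W_\theta$ be desired. The user privately draws independent uniform matrices $\Phi_m\in GL_\ell(\Fq)$. Let $E_n^{(j)}$ be the $sb_j\times b_j$ version of $E_n$. Complete it to an invertible matrix by $\bar E_n^{(j)}$, which has $b_{j+1}$ columns.

For every nonempty $S\subseteq[M]\setminus\{\theta\}$, reserve $sb_{|S|}$ unused columns of $W_m\Phi_m$ for each $m\in S$. Let $Y_S$ be the sum of these $|S|$ blocks. This uses $\sum_j\binom{M-2}{j-1}sb_j=\ell/s$ columns of each undesired message.

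Multiply $W_\theta\Phi_\theta$ by the $\ell\times(\ell/s)$ version of $E_n$. Since $\ell/s=\sum_j\binom{M-1}{j-1}b_j$, the product splits into blocks $T_{n,S}$ of $b_{|S|+1}$ columns, one for each $S\subseteq[M]\setminus\{\theta\}$. From database $n$, the user downloads
\begin{align}
G_nT_{n,\emptyset},\qquad G_nY_SE_n^{(|S|)},\qquad G_n\bigl(T_{n,S}+Y_S\bar E_n^{(|S|)}\bigr)\qquad(S\ne\emptyset).
\end{align}
By Lemma~\ref{lem:code}, the middle terms determine every $Y_S$. Subtraction then gives all $G_nT_{n,S}$, and Lemma~\ref{lem:code} yields $W_\theta$.

For each set of $j$ messages, a database is asked for $b_j$ sums involving exactly those messages, and the sets are listed in a fixed order. For each message, the $\ell/s$ coefficient vectors that the database sees are linearly independent. Because of $\Phi_m$, they form a uniformly random linearly independent tuple, independently across messages. So the law of the query does not depend on $\theta$. The cost is
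\[
\frac{sK}{K\ell}\sum_{j=1}^M\binom Mjb_j=\frac{s^M-1}{s^{M-1}(s-1)}=B_M(s).
\]

\section{Converse for Many Messages}\label{sec:probe}
Suppose that $\liminf_MD_M^*(\mu)\le d<\infty$. Then there is a sequence of schemes with $M,L\to\infty$, with storage at most $(\mu+o(1))ML$ per database, download at most $(d+o(1))L$, and equivocation $o(L)$ uniformly over the labels. Put
\[
k=\lfloor M^{1/3}\rfloor,\qquad \Lambda=k^2L=o(ML).
\]
From now on, all entropies are conditioned on all labels and queries that have been drawn. Juxtaposition denotes a tuple.

A \emph{copy of $X$ over $E$} is a new variable $X'$ such that $(X',E)$ has the law of $(X,E)$, and $X'$ is conditionally independent of all existing variables given $E$. Copies are taken under the standing conditioning. This device is due to Zhang and Yeung \cite{ZY}, and was used for PIR in \cite{Tian}.

\subsection{Probing the Storage}
A \emph{probe} draws $k$ independent uniform labels, and runs a batch of $k$ independent executions for each label. Let $X_n$ collect the $k^2$ answers of database $n$, and let $X=(X_1,\dots,X_N)$. By privacy, the queries sent to any one database are i.i.d.\ and independent of the labels.

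\begin{lemma}\label{lem:probe}
We have $H(X)\le(d-1+o(1))\Lambda$. Moreover, uniformly over all $U$ such that $(U,W)$ is independent of the labels and queries of the probe,
\begin{align}\label{probe}
\sum_nH(X_n|U)-H(X|U)\ge\Lambda\,\frac{H(W|U)}{ML}-o(\Lambda).
\end{align}
\end{lemma}
\begin{IEEEproof}
The $k$ requested messages have entropy at most $kL=o(\Lambda)$. Given its requested message, each execution has entropy at most $(d-1+o(1))L$. This proves the first claim.

Let $X^b$ be the answers in batch $b$. Let $A$ be the answers in one execution of batch $b+1$, and let $m$ be its label. Since each database sees i.i.d.\ queries,
\begin{align*}
\frac1k\sum_nH(X_n^b|X_n^{<b}U)&\ge\sum_nH(A_n|X_n^{\le b}U)\ge H(A|X^{\le b}U)\\
&\ge H(W_m|X^{\le b}U)+H(A|W_mX^{\le b}U)-o(L).
\end{align*}
As $m$ is uniform, the first term in the last line is at least $(H(W|U)-O(\Lambda))/M$. The second is at least $(H(X^{b+1}|X^{\le b}U)-L)/k$. Multiply by $k$, sum over $b<k$, and use $H(X^1)=O(kL)$.
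\end{IEEEproof}

The next proof uses an entropic version of the Harder--Narasimhan filtration \cite{HN}.

\begin{lemma}\label{lem:hn}
We have $d\ge s/(s-1)$. If equality holds, there is a variable $U$ with $H(W|U)=(1-o(1))ML$ such that, uniformly over all $V$,
\begin{align}\label{state}
\sum_nI(V;Z_n|U)\le(s+o(1))\,I(V;W|U).
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\lambda_j=N-j(N-1)/\nu$ for $0\le j\le\nu$. Here $\nu\to\infty$ so slowly that $\nu$ times the error in \eqref{probe} is $o(\Lambda)$. Let $U_0$ be constant and $U_\nu=W$. For $0<j<\nu$, let $U_j$ maximize $\sum_nI(U;Z_n)-\lambda_jI(U;W)$ over all $U$ that contain $U_{j-1}$. A finitely valued maximizer exists by Carath\'eodory's theorem. For $j<\nu$ and every $V$,
\begin{align}\label{level}
\sum_nI(V;Z_n|U_j)\le\lambda_jI(V;W|U_j).
\end{align}
This is trivial for $j=0$, and follows from maximality otherwise.

Put $p_j=I(U_j;W|U_{j-1})/(ML)$, so that $\sum_jp_j=1$. Comparing $U_j$ with $U_{j-1}$ gives $\sum_nI(U_j;Z_n|U_{j-1})\ge\lambda_jp_jML$ for $j<\nu$. For $j=\nu$, this holds up to $o(ML)$ by decodability. Summing,
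\begin{align}\label{mean1}
\sum_jp_j\lambda_j\le s+o(1).
\end{align}

Draw a probe, and put $e_j=(\sum_nH(X_n|U_j)-H(X|U_j))/\Lambda$. Then $e_\nu=0$, and $e_j\ge\sum_{l>j}p_l-o(1/\nu)$ by \eqref{probe}. Apply \eqref{level} at level $j-1$, with $V$ a copy of $U_j$ over $XU_{j-1}$. Since $X_n$ is a function of $Z_n$, we get
\[
e_{j-1}-e_j\le(\lambda_{j-1}-1)\,I(X;U_j|U_{j-1})/\Lambda .
\]
The weights $1/(\lambda_{j-1}-1)$ increase with $j$ and are at most $\nu$. Summation by parts therefore gives
\begin{align}\label{mean2}
d-1+o(1)\ge\sum_j\frac{e_{j-1}-e_j}{\lambda_{j-1}-1}\ge\sum_j\frac{p_j}{\lambda_{j-1}-1}-o(1).
\end{align}

Let $\xi=\lambda_{j-1}-1$ with probability $p_j$. By \eqref{mean1} and \eqref{mean2}, $\mathbb E\xi\le s-1+o(1)$ and $\mathbb E[1/\xi]\le d-1+o(1)$. Jensen's inequality gives $(s-1)(d-1)\ge1$. If equality holds, then $\mathbb E[(\xi-s+1)^2/\xi]\to0$. As $\xi\le N$, we get $\xi\to s-1$ in probability. Hence some $j<\nu$ has $\lambda_j\le s+o(1)$ and $\sum_{l>j}p_l\to1$. Take $U=U_j$.
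\end{IEEEproof}

This completes the proof of Theorem~\ref{thm1}(a).

\subsection{Proof of Theorem~\ref{thm2}}
The first expression is achieved in the limit by memory sharing between $s=\frac N{N-1}$ and $s=\frac{N-1}{N-2}$. The second is achieved between $s=N-1$ and $s=N$.

For the second lower bound, we condition on one database, in the manner of \cite{Tian,GZT}. With $U=Z_n$, the left side of \eqref{probe} is at most $(N-2)H(X|Z_n)$. Thus
\[
H(X)\ge H(X_n)+H(X|Z_n)\ge H(X_n)+\frac{1-\mu}{N-2}\Lambda-o(\Lambda).
\]
Sum over $n$, and use $\sum_nH(X_n)\ge H(X)+\Lambda-o(\Lambda)$. This gives $(N-1)(d-1)\ge1+\frac{N(1-\mu)}{N-2}$, as required.

For the first lower bound, fix $n_0\in[N]$ and a positive integer $c$. Put $\cJ=[N]\setminus\{n_0\}$, and $Y_n=Z_{\cJ\setminus\{n\}}$ for $n\in\cJ$. In the executions below, we keep only the answers from $\cJ$. Taking $U=Z_\cJ$ in \eqref{probe} shows that $H(Z_\cJ)=(1-o(1))ML$.

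Now let $U$ consist of $l$ batches of $9^c$ executions, and let $E,E'$ be two further such batches, all with label $1$. The quantity $\sum_{n\in\cJ}H(E|Y_nU)$ is $O(9^cL)$. When $l$ increases by one, it drops by $\sum_{n\in\cJ}I(E;E'|Y_nU)$. So for some $l\le k$,
\begin{align}\label{pin}
I(E;E'|Y_nU)=o(L)\quad(n\in\cJ),\qquad H(U)=o(ML).
\end{align}
Given $Y_n$, only the answers of database $n$ are unknown. By privacy, \eqref{pin} therefore holds whatever the labels of $E$ and $E'$ are.

Fix a label $m$. Let $g(r)$ be the entropy of an execution given $U$ and $r$ other executions, all with label $m$. Let $g'(r)$ be the same entropy given also $W_m$. Both are nonincreasing, and $\sum_r(g(r)-g'(r))\le L$ by the chain rule. Hence $g'(2r)\ge g(3r)-L/r$. By telescoping, some $r=3^j$ with $c\le j<2c$ has $g(r)-g'(2r)=O(L/c)$.

Take two batches $E,E'$ of $r$ executions with label $m$. Let $V_m$ be a copy of one further such execution over $W_mEE'U$. Then $I(V_m;W|EU)=I(V_m;W|E'U)=g(r)-g'(2r)$, and so
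\[
I(V_m;W|Y_nU)\le I(V_m;W|EU)+I(V_m;W|E'U)+I(E;E'|Y_nU)=O(L/c)+o(L).
\]
Do this for every $m$. The variables $V_m$ are independent given $W$, so $V=(U,V_1,\dots,V_M)$ satisfies $I(V;W|Y_n)=O(ML/c)+o(ML)$. Also, $H(W_m|V_m)\le H(A_{n_0})+o(L)$ by decodability. Therefore
\begin{align*}
MH(A_{n_0})+o(ML)\ge H(Z_\cJ|V)&\ge\sum_{n\in\cJ}H(Z_n|Y_nV)\\
&\ge(N-1)\bigl(1-(N-2)\mu\bigr)ML-O(ML/c)-o(ML).
\end{align*}
Sum over $n_0$, let $M\to\infty$, and then let $c\to\infty$. This proves Theorem~\ref{thm2}.

\section{Converse in the Gaps}\label{sec:gaps}
Suppose, for a contradiction, that $s\notin\Sigma_N$ and that the sequence of Section~\ref{sec:probe} exists with $d=s/(s-1)$. We first pass to a limit in which the error terms vanish. We then use privacy to build triples of variables that behave like $(x,y,x+y)$. Finally, we show that these triples generate a modular lattice, and that this forces $s\in\Sigma_N$.

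\subsection{Limit Systems}
Index the schemes by $i$, and fix a nonprincipal ultrafilter $\omega$ on the indices. A \emph{variable} is now a sequence $X=(X^{(i)})$ of finitely valued random variables. A \emph{system} is a countable family of jointly distributed variables, together with a \emph{background} variable $\Gamma$. In this section,
\[
H(X|Y)=\lim_\omega H(X^{(i)}|Y^{(i)}\Gamma^{(i)})/\Lambda^{(i)}\in[0,\infty],
\]
and mutual information is normalized in the same way. We write $X\preceq Y$ if $H(X|Y)=0$, and $X\equiv Y$ if also $Y\preceq X$. We write $X\perp Y$, and say \emph{independent}, if $I(X;Y)=0$. A statement holds \emph{given $U$} if it holds after $U$ is appended to the background.

An \emph{extension} adds variables to a system. It may also append to the background a variable that is independent of every finite tuple of old variables. The old entropies and informations do not change. We use three ways of building systems.

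\emph{Copies.} These are taken at each index, conditionally on the background.

\emph{Extraction.} Let $X$ be a tuple of finite entropy, and let $V$ be any variable. Then some extension has a variable $C\preceq X$ such that
\begin{align}\label{extract}
I(C;X')=I(V;X')\quad\text{for every subtuple $X'$ of $X$}.
\end{align}
This is a form of the Ahlswede--K\"orner lemma (see \cite{MMRV}). To prove it, we use the strong functional representation lemma \cite{LE}. At each index, that lemma realizes the conditional law of $V$ given $X\Gamma$ by a function $C$ of $X\Gamma\Gamma'$. Here $\Gamma'$ is finitely valued, is exactly independent of the old variables, and satisfies $I(X;\Gamma'|C\Gamma)\le\log(I(X;V|\Gamma)+1)+4$ in unnormalized bits. Append $\Gamma'$ to the background. The logarithmic term vanishes on normalization.

\emph{Limits.} Suppose that countably many normalized quantities converge along a sequence of systems. Then there is one system in which they equal their limits. Indeed, choose $\epsilon_l\to0$ and pass to a subsequence so that, in the $l$th system, the first $l$ quantities are within less than $\epsilon_l$ of their limits. At index $i$, use the $l$th system for the largest $l\le i$ for which this holds at that index. This $l$ tends to infinity along $\omega$.

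The independence required of an extension can be included among these quantities. So a limit of extensions is an extension, and a countable chain of extensions has a common extension. In particular, a bounded entropy attains its maximum and minimum over all extensions, under the entropy constraints used below. An extremizer stays extremal in later extensions. We pass to extensions without further comment.

\subsection{Tight Variables}
A \emph{coded variable} is a tuple $P=(P_1,\dots,P_N)$. Its \emph{support} is $\{n:H(P_n)>0\}$. The \emph{join} $PP'$ has components $P_nP'_n$. We write $C\sqsubseteq P$ if $C_n\preceq P_n$ for all $n$. We call $P$
\begin{itemize}
\item \emph{thin} if $\sum_nI(V;P_n)\le sI(V;P)$ for all $V$;
\item \emph{spread} if $H(P)<\infty$ and $\sum_nH(P_n|V)\ge sH(P|V)$ for all $V$;
\item \emph{tight} if it is both thin and spread.
\end{itemize}
Precisely, the supremum over $V$ of the violation at index $i$, divided by $\Lambda^{(i)}$, must tend to zero along $\omega$. These suprema may also be included when taking limits. The two conditions are entropic Brascamp--Lieb inequalities \cite{CC}. A thin variable may have infinite entropy.

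\begin{lemma}\label{lem:basic}
(a) A tight $P$ has $\sum_nH(P_n)=sH(P)$. A thin $P$ of finite entropy with $\sum_nH(P_n)\ge sH(P)$ is tight. So is a spread $P$ with $\sum_nH(P_n)\le sH(P)$.

(b) Being spread is preserved by joins and by any conditioning. Being thin is preserved by joins of independent variables, by conditioning on an independent variable, and by passing from $R$ to any $C\sqsubseteq R$.

(c) Let $R$ be thin and $C\sqsubseteq R$ tight. Then $R$ is thin given $C$. Moreover, if $X\preceq R_n$ and $X\preceq C$, then $X\preceq C_n$.

(d) The support of a nonzero tight variable has size greater than both $s$ and $N/2$.
\end{lemma}
\begin{IEEEproof}
(a) Take $V=P$ in the first definition, and $V$ constant in the second. When $\sum_nH(P_n)=sH(P)$, the two definitions coincide.

(b) The claims about conditioning follow by enlarging $V$. For joins, use
\[
H(P_nP'_n|V)\ge H(P_n|V)+H(P'_n|VP),\qquad I(V;P_nP'_n)\le I(V;P_n)+I(VP;P'_n).
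\]
For $C\sqsubseteq R$, replace $V$ by a copy over $C$. Then $\sum_nI(V;C_n)\le\sum_nI(V;R_n)\le sI(V;R)\le sI(V;C)$.

(c) Equality holds throughout
\[
sH(C)=\sum_nH(C_n)\le\sum_nI(C;R_n)\le sI(C;R)\le sH(C).
\]
Subtracting the middle equality from the thinness inequality for $VC$ proves the first claim. We also get $I(C;R_n|C_n)=0$, which proves the second.

(d) Let the support have size $t$. By (a), $t\ge s$, and $s$ is not an integer. With $V=(P_j)_{j\ne n}$, being spread gives $H(P_n|V)\ge sH(P_n|V)$, so $P\preceq V$. Hence $H(P)\le sH(P)-H(P_n)$. Summing over the support gives $t\ge s/(s-1)$. Thus $2t\ge s^2/(s-1)>N$.
\end{IEEEproof}

In particular, if $F$ is thin, every join of tight variables $P\sqsubseteq F$ is tight. The next lemma is the last place where we use the PIR schemes.

\begin{lemma}\label{lem:star}
There is a system with a thin $F$ and tight $X^1,\dots,X^N,R\sqsubseteq F$ such that $X^n\perp R$ for every $n$. In addition, $A=(X^1_1,\dots,X^N_N)$ satisfies $H(A)=\sum_nH(A_n)>0$, and $AR$ is tight.
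\end{lemma}
\begin{IEEEproof}
Run $k^2$ \emph{central} executions with independent uniform labels. For each $n$, draw a probe $X^n$ conditionally on its queries to database $n$ being the central ones, and otherwise independently. Privacy shows that $X^n$ has the law of a probe, and that its labels and queries are independent of the central labels. The tuple $A$ consists of the central answers.

Repeat this whole construction with the same central labels and otherwise fresh randomness. Let $R$ be the join of the $N$ new probes. For each $n$, the labels and queries of $X^n$ are independent of those of $R$.

As background, take all labels and queries, and the variable $U$ of Lemma~\ref{lem:hn}. Let $F=X^1\cdots X^NR$. It has finite entropy, and $F_n$ is a function of $Z_n$. Applying \eqref{state} to copies over $F$ shows that $F$ is thin.

Put $\kappa=1/(s-1)=d-1$. By Lemma~\ref{lem:probe} and thinness, each of the probes $X$ satisfies
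\[
H(X)\le\kappa,\qquad H(X)+1\le\sum_nH(X_n)\le sH(X).
\]
So $H(X)=\kappa$ and $X$ is tight. Hence $R$ is tight, and $F$ is thin given $R$. Since $\Lambda=o(ML)$, the same inequalities hold for $X^n$ given $R$. Thus $H(X^n|R)=\kappa$, that is, $X^n\perp R$.

All probes have the same law, so $\sum_nH(A_n|R)=\sum_nH(A_n)=s\kappa=\kappa+1$. Let $W'$ collect the messages with central labels. These labels are uniform and $U$ reveals a vanishing fraction of $W$, so the chain rule gives $H(W')=1$. Decodability gives $W'\preceq A$ and $W'\preceq R$. Therefore
\[
s\kappa=\sum_nH(A_n|R)\le sH(A|R)\le s\bigl(H(A)-1\bigr)\le s\kappa .
\]
Equality holds throughout. This gives $H(A)=\sum_nH(A_n)$. It also gives $\sum_nH(A_nR_n)\ge sH(AR)$, so $AR$ is tight.
\end{IEEEproof}

We next show that the common part of two tight variables, in the spirit of G\'acs and K\"orner \cite{GK}, is tight.

\begin{lemma}\label{lem:common}
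Let $P,P'\sqsubseteq F$ be tight. In some extension, there is a tight $C$ with $C\sqsubseteq P$ and $C\sqsubseteq P'$, such that $X\preceq C$ whenever $X\preceq P$ and $X\preceq P'$.
\end{lemma}
\begin{IEEEproof}
Let $E$ maximize $H(E)$ subject to $E\preceq P$ and $E\preceq P'$. Then $E$ determines every variable with these two properties.

Set $P^0=P'$ and $P^1=P$, and let $P^{l+1}$ be a copy of $P^{l-1}$ over $P^lE$. Given $E$, this is a Markov chain whose law is invariant under a shift by two. Also, $E\preceq P^l$ for all $l$. So $c_l=I(P^0;P^l)$ decreases to a limit $c\ge H(E)$, and for $l\ge2$,
\[
c_l\le I(P;P^l)=I(PP';P^l)\le c_{l-2}.
\]
Since $PP'$ is tight, $\sum_nH(P_n^{l+1}|P_n^l)=sH(P^{l+1}|P^l)$. By the chain rule and Lemma~\ref{lem:basic}(a), the spread variable $P^0\cdots P^l$ is tight. So are its sub-joins. Hence
\[
\sum_nI(Y_n;P_n^l)=sI(Y;P^l)\longrightarrow sc\qquad\text{for }Y\in\{P,P',PP'\}.
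\]
For each $n$, apply \eqref{extract} to the tuple $(P_n,P'_n)$ with $V=P_n^l$, and let $l\to\infty$. We obtain $C$ with $C\sqsubseteq P$, $C\sqsubseteq P'$ and $\sum_nH(C_n)=sc$. As $C$ is thin and $C\preceq E$, we have $sc\le sH(C)\le sH(E)\le sc$. So $C$ is tight and $C\equiv E$.
\end{IEEEproof}

\subsection{Privacy Produces an Action}
An \emph{action} consists of spread $P,P'$ and a thin $R$, in any system, such that
\begin{align}
P\perp R,\qquad P'\perp R,\qquad P_nR_n\equiv P'_nR_n\quad(n\in[N]).
\end{align}
The model case is $P'=P+R$, with $P$ a uniform codeword of a linear code. The \emph{support of the action} is $\{n:H(P'_n|P)>0\}$. The definition gives $H(P_n)=H(P'_n)$ and $H(P'_n|P)=H(P'_n|P_n)$. So the support is unchanged when $P$ and $P'$ are exchanged.

\begin{lemma}\label{lem:action}
Some action has nonempty support.
\end{lemma}
\begin{IEEEproof}
Suppose not. We work in extensions of the system of Lemma~\ref{lem:star}. In this proof, all tight variables are understood to be $\sqsubseteq F$.

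For $T\subseteq[N]$, call a tight $B$ \emph{$T$-generated} if the following holds in every extension: whenever $P$ is tight and $B_j\preceq P$ for some $j\in T$, we have $B\preceq P$. Joins of $T$-generated variables are $T$-generated.

\emph{Step 1.} Let $B,Y,U$ be tight, with $B\preceq YU$. Suppose that in every extension, for every tight $P$ and $j\in T$, $B_j\preceq PU$ implies $B\preceq PU$. We claim that some $T$-generated $C\sqsubseteq Y$ has $B\preceq CU$.

Take a tight $C\sqsubseteq Y$ of least entropy with $B\preceq CU$. Suppose that $C_j\preceq P$, with $j\in T$ and $P$ tight. Let $C'$ be the common part of $C$ and $P$ from Lemma~\ref{lem:common}. By Lemma~\ref{lem:basic}(c), $B_j\preceq C_jU_j\preceq C'U$. Hence $B\preceq C'U$. Minimality gives $C\equiv C'\preceq P$, proving the claim.

\emph{Step 2.} Let $B$ be tight, with $H(B_a)>0$. We claim that there is a nonzero $T$-generated $C\sqsubseteq B$, for some $T$ with $a\in T$ and $|T|>N/2$.

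Take a tight $B'\sqsubseteq B$ of least entropy with $B_a\preceq B'$. Then $B'_a\equiv B_a$ by Lemma~\ref{lem:basic}(c), and $B'$ is $\{a\}$-generated by Lemma~\ref{lem:common}. Over all extensions, choose a tight $U$, possibly constant, for which $T=\{n:H(B'_n|U)>0\}$ is nonempty and minimal. We have $a\in T$, since otherwise $B'\preceq U$. Given $U$, the variable $B'$ is tight, so $|T|>N/2$ by Lemma~\ref{lem:basic}(d).

By minimality of $T$, Step~1 applies with both $B$ and $Y$ replaced by $B'$. The resulting $C$ is nonzero because $B'\not\preceq U$.

\emph{Step 3.} Let $B\sqsubseteq X^n$ be $T$-generated, with $n,n'\in T$. We claim that $B\sqsubseteq X^{n'}$.

Since $B_n\preceq A_n$ and $AR$ is tight, $B\preceq AR$. By Lemma~\ref{lem:basic}(c), $B_{n'}\preceq A_{n'}R_{n'}\preceq X^{n'}R$. So $B\preceq X^{n'}R$. Step~1 gives a $T$-generated $B^1\sqsubseteq X^{n'}$ with $B\preceq B^1R$. Repeat this, alternating $n$ and $n'$, and joining $B$ at every even step. We obtain $B^0=B,B^1,B^2,\dots$ with
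\[
B\sqsubseteq B^{2l}\sqsubseteq X^n,\qquad B^{2l+1}\sqsubseteq X^{n'},\qquad B^l\sqsubseteq B^{l+1}R .
\]
Each $B^l$ is independent of $R$. So for every $j$,
\[
H(B_j^{l+1}|B_j^lR_j)=H(B_j^{l+1})-H(B_j^l),
\]
which tends to zero because the entropies are bounded. A limit of $(B^{2l+1},B^{2l},R)$ is therefore an action with $H(P'|P)\ge H(B|X^{n'})$. Its support is empty, so $B\preceq X^{n'}$. Lemma~\ref{lem:basic}(c) gives the claim.

\emph{Step 4.} Call $S\subseteq[N]$ admissible if $|S|>N/2$ and, in some extension, a nonzero tight $B$ has $B\sqsubseteq X^n$ for all $n\in S$. Steps~2 and~3, applied to an $X^a$ with $H(A_a)>0$, give an admissible set. Take a maximal admissible $S$, with its variable $B$.

Suppose that $H(B_a)>0$ for some $a\notin S$. Step~2 gives a nonzero $T$-generated $C\sqsubseteq B$ with $a\in T$. The sets $S$ and $T$ intersect, as both have size greater than $N/2$. By Step~3, $S\cup T$ is admissible, contradicting maximality.

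Hence $B_n\preceq A_n$ for every $n$. The $A_n$ are jointly independent, so $\sum_nH(B_n)=H(B)$. This contradicts tightness, because $s>1$.
\end{IEEEproof}

From now on, $T$ is a minimal nonempty support of an action, over all systems.

\begin{lemma}\label{lem:trans}
Some action with support $T$ has $P\perp P'$. In such an action, $P$ and $P'$ are tight with support $T$. In particular, $|T|>s$.
\end{lemma}
\begin{IEEEproof}
Start with an action $(P^0,P^1,R^1)$ of support $T$. Let $(P^{l+1},R^{l+1})$ be a copy of $(P^{l-1},R^l)$ over $P^l$. Then $R^{l+1}$ is independent of all earlier variables. The numbers $g_l=H(P^l|P^0)$, $l\ge1$, are positive, nondecreasing and bounded.

For even $l$, put $S=R^{l+1}\cdots R^{2l}$. It is thin and independent of $P^0P^l$, and $P_n^lS_n\equiv P_n^{2l}S_n$. Moreover,
\[
I(P^{2l};S|P^0)=I(P^{2l};P^l|P^0)=g_{2l}-g_l\longrightarrow0,
\]
and $P_n^{2l}\preceq P^0$ for $n\notin T$. Append $P^0$ to the background, and take a limit of $(P^l,P^{2l},S)$. This is an action with $P\perp P'$. Its support is nonempty and contained in $T$, and so equals $T$.

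Given $P$, the variable $R$ is thin and $P'\sqsubseteq R$. Hence $\sum_nH(P'_n)=\sum_nH(P'_n|P)\le sH(P')$. So $P'$ is tight, and by symmetry so is $P$. Now apply Lemma~\ref{lem:basic}(d).
\end{IEEEproof}

\subsection{From an Action to Triples}
The next lemma lets us subtract $\rho$ from a function of $(Y,\rho)$, although no group structure is available.

\begin{lemma}\label{lem:chain}
Let $Y$ be thin and $\rho$ tight, with $Y\perp\rho$. Let $G\sqsubseteq Y\rho$ be spread. Suppose that, for each $j\in T$, a copy $(\rho',G')$ of $(\rho,G)$ over $Y\rho_jG_j$ satisfies
\begin{align}\label{step}
G'\preceq G\rho\rho' .
\end{align}
Then some extension has a tight $C\sqsubseteq Y$ with $C_n\rho_n\equiv G_n\rho_n$ for all $n$.
\end{lemma}
\begin{IEEEproof}
For such a copy, and any tuple $O$ of existing variables,
\begin{align}\label{markov}
I(\rho';O|\rho_j)\le I(\rho;YG_j|\rho_j)=0 .
\end{align}
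This does not use \eqref{step}. Note also that $(\rho,G)$ and $(\rho',G')$ play symmetric roles.

Put $(\rho^0,G^0)=(\rho,G)$. Let $(\rho^{l+1},G^{l+1})$ be a copy of $(\rho^l,G^l)$ over $Y\rho^l_jG^l_j$, where $j\in T$ minimizes $I(\rho^0;\rho^l_j)$. By \eqref{markov} and thinness of $\rho^l$,
\[
I(\rho^0;\rho^{l+1})\le I(\rho^0;\rho_j^l)\le\frac s{|T|}\,I(\rho^0;\rho^l).
\]
So $I(\rho^0;\rho^l)\to0$. By \eqref{markov} again, $\rho^1\cdots\rho^l$ is independent of the original system given $\rho^0$. In particular, $\rho^0\cdots\rho^l\perp Y$.

By \eqref{step}, $G^0\equiv G^l$ given $\rho^0\cdots\rho^l$. Both variables are determined by $Y\rho^0\rho^l$. So the intermediate $\rho$'s can be dropped, and $G^0\rho^0\rho^l\equiv G^l\rho^0\rho^l$.

Take a limit $(\tilde\rho,C)$ of $(\rho^l,G^l)$. Then $\tilde\rho$ is independent of the original system, and we append it to the background. Now $C\sqsubseteq Y$ is spread, hence tight, and $C\rho\equiv G\rho$. Given $\rho$, both $C$ and $G$ are tight and $\sqsubseteq Y$. So Lemma~\ref{lem:basic}(c) gives $C_n\rho\equiv G_n\rho$. Finally, $C_nG_n\preceq Y\rho_n$ and $Y\perp\rho$, so $\rho$ can be replaced by $\rho_n$.
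\end{IEEEproof}

A \emph{triple} $\tau=(\alpha,\beta,\gamma)$ consists of three pairwise independent variables of finite entropy, any two of which determine the third. They have a common entropy $h(\tau)$. A \emph{coded triple} is a triple of tight variables with support $T$ such that every $\tau_n=(\alpha_n,\beta_n,\gamma_n)$ is also a triple.

\begin{lemma}\label{lem:array}
(a) A coded triple exists.

(b) For every coded triple $\tau^1$, some extension has coded triples $\tau^2,\tau^3$ with the following properties. The $\tau^l=(\alpha^l,\beta^l,\gamma^l)$ are pairwise independent, and $(\alpha^1,\alpha^2,\alpha^3)$, $(\beta^1,\beta^2,\beta^3)$ and $(\gamma^1,\gamma^2,\gamma^3)$ are triples.
\end{lemma}
\begin{IEEEproof}
(a) Take the action of Lemma~\ref{lem:trans}, and set $(Y,\rho,G)=(R,P,P')$. We check \eqref{step}. By \eqref{markov}, $I(\rho';RPP'|P_j)=0$. Symmetrically, $I(G';RPP'|P'_j)=0$. By Lemma~\ref{lem:basic}(c), applied given $P$, the variable $R$ is thin given $PP'$.

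Hence $(\rho',G',R)$ is an action given $PP'$. Its support lies in $T\setminus\{j\}$, because $G'_j=P'_j$. By minimality of $T$, this support is empty, which is \eqref{step}.

Lemma~\ref{lem:chain} gives a tight $C\sqsubseteq R$ with $C_nP_n\equiv P'_nP_n$. The variables $P_n,C_n,P'_n$ are pairwise independent and have equal entropies, and their joint entropy is $2H(P_n)$. So they form a triple, and $(P,C,P')$ is a coded triple.

(b) Let $(\alpha^2,\alpha^3)$ be a copy of $(\beta^1,\gamma^1)$ over $\alpha^1$. Let $(\beta^2,\beta^3)$ be a copy of $(\alpha^1,\gamma^1)$ over $\beta^1$. The three $\alpha$'s and the three $\beta$'s form two independent coded triples. Set
\[
Y=\alpha^2\beta^2,\qquad\rho=\alpha^3\beta^3,\qquad G=\gamma^1 .
\]
Then $Y$ and $\rho$ are tight and independent, and $G\sqsubseteq Y\rho$.

By symmetry, \eqref{step} is equivalent to $G\preceq U$, where $U=G'\rho\rho'$. By \eqref{markov}, $Y\perp\rho\rho'$. So, given $\rho\rho'$, the variable $Y$ is thin and $G'\sqsubseteq Y$ is tight. Hence $Y$, and therefore $G$, is thin given $U$.

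Let $(\alpha^*,\beta^*)$ be a copy of $(\alpha^1,\beta^1)$ over $G$. Each of $\alpha^*,\beta^*$ is independent of $GU$. Thus $(\alpha^*,\beta^*,G)$ is an action given $U$. Since $G_j\preceq U$, its support lies in $T\setminus\{j\}$, and so is empty. Therefore $G\preceq\alpha^*\beta^*\preceq\alpha^*U$. As $\alpha^*\perp GU$, we get $G\preceq U$.

Lemma~\ref{lem:chain} now gives a tight $\gamma^2\sqsubseteq Y$ with $\gamma^2_n\rho_n\equiv\gamma^1_n\rho_n$. The variable $\rho$ is independent of $\tau^1$, and also of $\tau^2$. Given $\rho$, corresponding components of $\tau^1$ and $\tau^2$ are equivalent. So $\tau^2$ has the same joint entropies as $\tau^1$, and is a coded triple. Exchanging $Y$ and $\rho$ gives $\gamma^3\sqsubseteq\rho$ and the coded triple $\tau^3$.

Since $\tau^l\equiv\alpha^l\beta^l$, the $\tau^l$ are pairwise independent. Finally, $\gamma^1$ is determined both by $\gamma^2\rho$ and by $Y\gamma^3$. Hence $H(\gamma^1|\gamma^2\gamma^3)\le I(Y;\rho|\gamma^2\gamma^3)=0$. The three $\gamma$'s have equal entropies, so they form a triple.
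\end{IEEEproof}

\subsection{The Lattice of Triples}
A \emph{valued lattice} is a lattice with a strictly increasing function $h$ such that $h(0)=0$ and
\begin{align}\label{val}
h(u\vee v)+h(u\wedge v)=h(u)+h(v).
\end{align}
Such a lattice is modular. Its intervals are valued lattices, after a constant is subtracted from $h$. Isomorphisms are required to preserve $h$.

Call a class of bounded valued lattices \emph{doubling} if it has two properties. First, it is closed under taking intervals. Second, each member is isomorphic to $[0,x]$, where $x,y,z$ are pairwise complementary elements of some member.

Elements $v_1,\dots,v_N$ of a nontrivial bounded valued lattice are \emph{balanced with slope $t$} if
\begin{align}\label{bal}
\sum_nh(u\wedge v_n)\le t\,h(u)\quad\text{for all }u,\qquad\text{with equality for }u=1 .
\end{align}

The construction of meets below is the entropic form of a known link between tensor products with the matroid $U_{2,3}$ and modular extensions \cite{Berczi}.

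\begin{lemma}\label{lem:lattice}
Some member of a doubling class has elements that are balanced with slope $s$.
\end{lemma}
\begin{IEEEproof}
Order triples by applying $\preceq$ to each of their three entries, and identify equivalent triples. Let $p=(\alpha,\beta,\gamma)$ and $p'=(\alpha',\beta',\gamma')$ lie below a common triple. Then $p\vee p'=(\alpha\alpha',\beta\beta',\gamma\gamma')$ is a triple. Put
\[
c=h(p)+h(p')-h(p\vee p'),\qquad V=\beta\gamma' .
\]
We have $H(V)=h(p)+h(p')$. Given $\alpha$, we have $V\equiv\gamma\gamma'$, and given $\alpha'$, we have $V\equiv\beta\beta'$. Hence
\[
I(V;\alpha)=I(V;\alpha')=I(V;\alpha\alpha')=c .
\]
By \eqref{extract}, there is a variable $\alpha''$ of entropy $c$ that is determined by each of $\alpha$ and $\alpha'$. Since $I(\alpha;\alpha')=c$, it determines every other such variable. Construct $\beta''$ and $\gamma''$ in the same way.

We have $I(\alpha\beta;\alpha'\beta')=2c=H(\alpha''\beta'')$, and $\gamma''$ is determined by each of $\alpha\beta$ and $\alpha'\beta'$. So $\gamma''\preceq\alpha''\beta''$. By symmetry, $(\alpha'',\beta'',\gamma'')$ is a triple. It is the meet of $p$ and $p'$, and \eqref{val} holds.

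Start with a coded triple $\tau$. Apply Lemma~\ref{lem:array}(b) to $\tau$, then to the coded triple $\tau^2\vee\tau^3\ge\tau$, and so on. Close the resulting triples, together with $0,\tau_1,\dots,\tau_N$, under joins and meets. This takes countably many extensions and gives a valued lattice $\mathcal L$. Each element of $\mathcal L$ lies below some $x$ for which there are $y,z$ such that $x,y,z$ have pairwise meets $0$ and equal pairwise joins.

We check that the intervals of $\mathcal L$ form a doubling class. Let $o\le u\le x$, with $x,y,z$ as above. For $w\le x$, put
\[
\hat w=(w\vee y)\wedge(w\vee z),\qquad w'=\hat w\wedge y,\qquad w''=\hat w\wedge z .
\]
By \eqref{val}, $h(\hat w)=2h(w)$ and $h(w')=h(w'')=h(w)$. So any two of $w,w',w''$ have join $\hat w$. It follows that $h$ takes the value $h(u)+h(o)$ on each of $u\vee\hat o$, $u'\vee\hat o$ and $u''\vee\hat o$. These three elements are thus pairwise complementary in $[\hat o,\hat u]$. Also $u\wedge\hat o=o$, so $[o,u]\cong[\hat o,u\vee\hat o]$ by modularity.

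Finally, let $\alpha$ be the first entry of $\tau$, and let $\alpha_u$ be the first entry of an element $u\le\tau$. Then $h(u\wedge\tau_n)=I(\alpha_u;\alpha_n)$ by \eqref{val}. As $\alpha$ is tight, $\tau_1,\dots,\tau_N$ are balanced with slope $s$ in $[0,\tau]$.
\end{IEEEproof}

\subsection{Reflections}
The last step carries the reflections of \cite{BGP,KRS1} over to lattices.

\begin{lemma}\label{lem:reflect}
Let $\mathcal S$ be the set of slopes of balanced $N$-tuples in members of doubling classes. Then $\mathcal S\subseteq\Sigma_N$.
\end{lemma}
\begin{IEEEproof}
Clearly $\mathcal S\subseteq[0,N]$. Taking $u$ in \eqref{bal} to be a nonzero $v_n$ shows that $\mathcal S$ misses $(0,1)$.

\emph{First reflection.} Reverse the order in every member of a doubling class, and replace $h$ by $h(1)-h$. The new class is doubling, because $[0,x]\cong[y,1]$ for complementary $x,y$. By \eqref{val} and \eqref{bal},
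\[
\sum_n\bigl(h(1)-h(u\vee v_n)\bigr)\le(N-t)\bigl(h(1)-h(u)\bigr),
\]
with equality at $u=0$. So $t\in\mathcal S$ implies $N-t\in\mathcal S$.

\emph{Second reflection.} Let $v_1,\dots,v_N$ be balanced with slope $t>1$ in a member $\mathcal A$. Some member has independent elements $x_1,\dots,x_N$ with a common complement $\eta$, and with $[0,x_1]\cong\mathcal A$. To see this, start with $x_1=1$ and $\eta=0$ in $\mathcal A$, and double repeatedly. If $[0,x]$ contains such a family and $x,y,z$ are pairwise complementary, add the elements $(x_n\vee z)\wedge y$ and replace $\eta$ by $\eta\vee z$.

Identify $\mathcal A$ with $[\eta,1]$. Let $y_n\le x_n$ be the element with $y_n\vee\eta=v_n$. For any $w_n\le y_n$, apply \eqref{bal} in $\mathcal A$ to $\eta\vee\bigvee_nw_n$. By \eqref{val}, this gives
\begin{align}\label{kernel}
h\Bigl(\eta\wedge\bigvee_nw_n\Bigr)\le\Bigl(1-\frac1t\Bigr)\sum_nh(w_n),
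\end{align}
with equality when $w_n=y_n$ for all $n$. In particular, $e=\eta\wedge\bigvee_ny_n$ is nonzero.

Put $\bar y_n=\bigvee_{j\ne n}y_j$ and $v'_n=e\wedge\bar y_n$. For $u\le e$, let $w_n=(u\vee\bar y_n)\wedge y_n$. Then $h(w_n)=h(u)-h(u\wedge v'_n)$. Since the $y_n$ are independent, $u\le\bigwedge_n(w_n\vee\bar y_n)=\bigvee_nw_n$. Hence \eqref{kernel} gives
\[
\sum_nh(u\wedge v'_n)=Nh(u)-\sum_nh(w_n)\le\Bigl(N-\frac t{t-1}\Bigr)h(u).
\]
Equality holds at $u=e$, because $\sum_nh(w_n)\le\sum_nh(y_n)=\frac t{t-1}h(e)$. So the $v'_n$ are balanced in $[0,e]$, and $\psi(t)=N-\frac t{t-1}$ belongs to $\mathcal S$.

\emph{The gaps.} The map $\psi$ is negative on $(1,\frac N{N-1})$, so $\mathcal S$ misses this interval. Together with the first reflection, this settles $N\le3$. For $N\ge4$, the map $\psi$ sends $(\sigma_{j+2},\sigma_{j+3})$ onto $(\sigma_j,\sigma_{j+1})$. By induction, $\mathcal S$ misses all these intervals. By the first reflection, it misses their mirror images too. By \eqref{sigma}, these are all the gaps.
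\end{IEEEproof}

Lemmas~\ref{lem:lattice} and~\ref{lem:reflect} give $s\in\Sigma_N$, contrary to our assumption. This proves Theorem~\ref{thm1}(b).

\begin{thebibliography}{99}
\bibitem{Chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan. Private information retrieval. \emph{J. ACM}, 45(6):965--981, 1998.
\bibitem{SJ} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7):4075--4088, 2017.
\bibitem{BU} K.~Banawan and S.~Ulukus. The capacity of private information retrieval from coded databases. \emph{IEEE Trans. Inf. Theory}, 64(3):1945--1956, 2018.
\bibitem{AKT} M.~A. Attia, D.~Kumar, and R.~Tandon. The capacity of private information retrieval from uncoded storage constrained databases. arXiv:1805.04104.
\bibitem{Kumar} S.~Kumar, H.-Y. Lin, E.~Rosnes, and A.~Graell i Amat. Achieving maximum distance separable private information retrieval capacity with linear codes. arXiv:1712.03898.
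\bibitem{BAU} K.~Banawan, B.~Arasli, and S.~Ulukus. Improved storage for efficient private information retrieval. arXiv:1908.11366.
\bibitem{Tian} C.~Tian. On the storage cost of private information retrieval. arXiv:1910.11973.
\bibitem{GZT} T.~Guo, R.~Zhou, and C.~Tian. New results on the storage-retrieval tradeoff in private information retrieval systems. arXiv:2008.00960.
\bibitem{ST} H.~Sun and C.~Tian. Breaking the MDS-PIR capacity barrier via joint storage coding. arXiv:1908.07091.
\bibitem{Xu} J.~Xu, L.~Shi, P.~Lan, and W.~Fang. Private information retrieval from joint systematic MDS-coded with non-colluding servers: Bounds and constructions. arXiv:2606.22802.
\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen. A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems. arXiv:2301.02155.
\bibitem{KRS1} S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samoilenko. On sums of projections. \emph{Funct. Anal. Appl.}, 36(3):182--195, 2002.
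\bibitem{KRS2} S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samoilenko. Decomposition of a scalar matrix into a sum of orthogonal projections. \emph{Linear Algebra Appl.}, 370:217--225, 2003.
\bibitem{IQS} G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam. Non-commutative Edmonds' problem and matrix semi-invariants. arXiv:1508.00690.
\bibitem{ZY} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inf. Theory}, 44(4):1440--1452, 1998.
\bibitem{HN} G.~Harder and M.~S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. \emph{Math. Ann.}, 212:215--248, 1975.
\bibitem{MMRV} K.~Makarychev, Yu.~Makarychev, A.~Romashchenko, and N.~Vereshchagin. A new class of non-Shannon-type inequalities for entropies. \emph{Commun. Inf. Syst.}, 2(2):147--166, 2002.
\bibitem{LE} C.~T. Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. arXiv:1701.02827.
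\bibitem{CC} E.~A. Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19:373--405, 2009.
\bibitem{GK} P.~G\'acs and J.~K\"orner. Common information is far less than mutual information. \emph{Probl. Control Inf. Theory}, 2(2):149--162, 1973.
\bibitem{Berczi} K.~B\'erczi, B.~Geh\'er, A.~Imolay, L.~Lov\'asz, C.~Padr\'o, and T.~Schwarcz. Interaction between skew-representability, tensor products, extension properties, and rank inequalities. arXiv:2507.10709.
\bibitem{BGP} I.~N. Bernstein, I.~M. Gel'fand, and V.~A. Ponomarev. Coxeter functors and Gabriel's theorem. \emph{Russian Math. Surveys}, 28(2):17--32, 1973.
\end{thebibliography}

\end{document}
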